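# The Cost of Regular Sampling for Remote Estimation of an Ornstein-Uhlenbeck Process: An Entropy Law at Low Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of an Ornstein-Uhlenbeck (OU) process over a channel with i.i.d. finite-mean delays, one packet in flight, and the standard last-sample estimator. Chen et al. obtained logarithmic mean square error (MSE) regret without a frequency constraint, and enforced such a constraint by stabilizing a virtual queue. We show that when the constraint binds, every policy with a stable queue has linear regret. Our main result determines the cost exactly as the sampling frequency tends to zero. In an explicit unit, the excess MSE of a stationary sampling pattern is the amount by which its entropy rate falls short of that of a Poisson process. In the same limit we obtain the whole tradeoff between MSE and mean queue length, in terms of the first zero of the deformed exponential function. The lower bounds hold even when the delay distribution is known. In the low-rate limit they are approached by policies that use no delay statistics.

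**Index Terms.** Ornstein-Uhlenbeck process, virtual queue, entropy rate, optimal stopping

## I. Introduction

A sensor that reports to a remote estimator usually has a sampling budget. A long-run budget permits arbitrarily long bursts, whereas a battery or a traffic contract also restricts how samples are spread over time. Such restrictions are costly for an event-triggered sensor, which gains by sampling whenever the error happens to be large.

Sampling with a finite budget was studied in [5]. Under a long-run frequency constraint and random delay, a fixed error threshold is optimal for the Wiener process [3] and the OU process [2]; see also [6]. When the delay statistics are unknown, the threshold can be learned. For the Wiener process, the minimax regret after $K$ samples has order $\ln K$ [4].

Chen, Tang, Wang, Yang and Tassiulas [1] proved $\mathcal O(\ln K)$ regret for the OU process without a frequency constraint. They handle the constraint by bounding the mean length of a virtual queue of sampling debt, and their simulations suggest that the MSE still approaches its minimum. This leaves open whether both guarantees can hold together, and what MSE is achievable with a given debt.

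Related tradeoffs are known in queueing control. Berry and Gallager [7] showed that a mean backlog $B$ forces an excess power of order at least $B^{-2}$; see also [8], [9]. Those results concern large backlogs. Our low-rate result covers every backlog and general timing constraints, and its mechanism is information-theoretic.

The information carried by timing has been studied for queues [10] and event-triggered control [11], and the entropy of token-bucket traffic was considered in [12]. The closest inequalities to ours bound an adaptively selected sub-Gaussian variable by the entropy of the selection [13], or a stopped OU maximum by the logarithm of the stopping time [14]. They do not resolve the additive constant, which is the quantity at stake here. Our policies use the classical fact that passage times over high boundaries are nearly exponential [15].

The contributions are as follows.

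- For general constraints on the statistics of the sampling intervals, we prove that the low-rate excess MSE is governed by the largest entropy rate the constraint allows (Theorem 1).
- For the virtual queue of [1], we find the exact low-rate tradeoff at every mean debt, and give an algorithm that attains it without delay statistics (Theorem 2).
- At every binding frequency, we prove that finite mean debt forces linear regret (Theorem 3).

Section II states the model. Section III develops the main inequality and the algorithm. Section IV gives the theorems, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. System Model

The source satisfies $dX_t=\theta(\mu-X_t)\,dt+\sigma\,dW_t$, with known parameters and $\theta,\sigma>0$. Sample $k$ is taken at time $S_k$, where $S_1=0$, and is delivered and acknowledged at time $S_k+D_k$.

**Assumption 1.** The delays are i.i.d. with law $\mathbb P_D$, are independent of the source, and have finite mean.

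Frame $k$ has length $L_k=S_{k+1}-S_k$. Define
$$O^{(k)}_t=X_{S_k+t}-\mu-e^{-\theta t}(X_{S_k}-\mu).$$
Given the history up to $S_k$, the pair $(O^{(k)},D_k)$ is a copy of $(O,D)$, where $O$ is a centered OU process started at zero and $D\sim\mathbb P_D$ is independent of it.

Call $\tau$ *admissible* if it is a possibly randomized stopping time for $(O,D)$ with $\tau\ge D$ and $\mathbb E\tau<\infty$. A *policy* chooses each $L_k$ admissibly, with arbitrary dependence on the history and $\mathbb EL_k<\infty$. Thus at most one packet is in flight, as in [1, Sec. III].

### B. Estimation Error

The receiver knows $X_0$. If $k$ is the latest delivered sample, it uses
$$\hat X_t=\mu+e^{-\theta(t-S_k)}(X_{S_k}-\mu).$$
We measure performance by
$$\mathrm{mse}_K=\frac{\mathbb E\int_0^{S_{K+1}}(X_t-\hat X_t)^2dt}{\mathbb ES_{K+1}}.$$

Let $f$ be the maximum sampling frequency and put $\ell_k=fL_k$. For any sequence, write $\langle a\rangle=K^{-1}\sum_{k\le K}\mathbb Ea_k$. A policy is *feasible* if $\liminf_K\langle\ell\rangle\ge1$.

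Put $q=\mathbb Ee^{-2\theta D}$. By [1, Lemma 1] and [2], the optimum under the frequency constraint alone is
$$\mathrm{mmse}=\frac{\sigma^2-q\alpha^\star}{2\theta},\qquad \alpha^\star=\sup\Big\{\frac{\mathbb EO_\tau^2}{\mathbb E\tau}:\tau\text{ admissible},\ \mathbb E\tau\ge\frac1f\Big\}.\tag{1}$$
The regret of [1] is $\mathcal R_K=\mathbb ES_{K+1}\,(\mathrm{mse}_K-\mathrm{mmse})$.

### C. Optimization Problems

The *timing law* of a policy is
$$\nu_K=\frac1K\sum_{k=1}^K\operatorname{Law}(\ell_k,\ell_{k+1},\dots).$$
We give the laws on $[0,\infty)^{\mathbb N}$ the weak topology.

**Problem 1 (Timing constraint).** Given a set $\mathcal C$ of laws, find the infimum $\mathrm{mmse}(\mathcal C)$ of $\limsup_K\mathrm{mse}_K$ over feasible policies with $\nu_K\in\mathcal C$ for all large $K$.

In units of $1/f$, the virtual queue of [1] is
$$u_1=0,\qquad u_{k+1}=(u_k+1-\ell_k)^+.$$
The *mean debt* is $\overline U=\limsup_K\langle u\rangle$. The queue is *stable* if $\overline U<\infty$, which implies feasibility.

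**Problem 2 (Debt constraint).** Given $B>0$, find the infimum $\mathrm{mmse}_B$ of $\limsup_K\mathrm{mse}_K$ over policies with $\overline U\le B$.

In both problems the policy may depend on $\mathbb P_D$. We report excess MSE in the unit
$$\kappa=\frac{\sigma^2qf}{2\theta^2}.$$

## III. Problem Resolution

Put $\Delta=\theta/f$. In this section and the appendices, we rescale time and space so that $\theta=\sigma=1$. Then $\ell_k=L_k/\Delta$ and $\kappa=q/(2\Delta)$.

### A. Frame-Level Reformulation

As in [2], define
$$G(x)=\frac{e^{x^2}}x\int_0^xe^{-t^2}dt,\qquad R(x)=\int_0^x2yG(y)\,dy.$$
For $0<\beta<1$, let
$$v(\beta)=G^{-1}(1/\beta),\qquad w(\beta)=v(\beta)^2-\beta R(v(\beta)).$$
Let $Y_k=O^{(k)}_{L_k}$ be the error when sample $k+1$ is taken. For $\Delta>1$, set $b=1+w(1/\Delta)$.

**Lemma 1.** For every feasible policy, as $K\to\infty$,
$$\frac{\mathrm{mse}_K-\mathrm{mmse}}\kappa=\Delta\alpha^\star-\frac{\langle Y^2\rangle}{\langle\ell\rangle}+o(1).\tag{2}$$
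As $\Delta\to\infty$, we have $\Delta\alpha^\star=b+o(1)$ and
$$b=\ln\Delta+\tfrac12\ln\ln\Delta+\ln(2/\sqrt\pi)+o(1).$$

The proof is in Appendix B. The question is now how much of the reward $b$ per sample is lost when the sampling times are restricted.

### B. Thresholds as Hazard Rates

Fix $M\ge1$. Call a Lipschitz function $\rho$ on $[0,\infty)$ *regular* if
$$\inf\rho>0,\qquad\rho\le M\sqrt\Delta,\qquad|\rho'|\le\rho(M+\rho)\ \text{ a.e.}$$
It defines the moving-threshold rule
$$\tau_\rho=\inf\big\{t\ge D:|O_t|\ge v\big(\rho(t/\Delta)/\Delta\big)\big\}.$$

**Lemma 2.** There is $\varepsilon_\Delta\to0$, depending only on $M$ and $\mathbb ED$, such that the following holds for large $\Delta$ and every regular $\rho$. Write $\ell=\tau/\Delta$ and $J=\int_0^\ell\rho$.

(a) Every admissible $\tau$ satisfies
$$\mathbb EO_\tau^2\le b-1+\mathbb E[J-\ln\rho(\ell)]+\varepsilon_\Delta\mathbb E\big[1+\ell+J+|\ln\rho(\ell)|\big].$$

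(b) The time $\tau=\tau_\rho$ is admissible and satisfies
$$O_\tau^2\ge b-\ln\rho(\ell)-\varepsilon_\Delta(1+|\ln\rho(\ell)|),$$
$$\sup_{x\ge0}|\Pr(J>x)-e^{-x}|+|\mathbb EJ-1|\le\varepsilon_\Delta\mathbb E[1+\ell+J].$$

The proof is in Appendix C. If $p$ is the density with hazard rate $\rho$, then $J-\ln\rho(\ell)=-\ln p(\ell)$. So part (a) bounds the reward of every stopping rule by a cross-entropy. Part (b) gives a rule that nearly has law $p$ and nearly attains the bound.

### C. Sampling Algorithm

For $\gamma>0$, consider the deformed exponential function
$$F_\gamma(x)=\sum_{n\ge0}e^{-\gamma n(n-1)/2}\frac{(-x)^n}{n!}.$$
Its first positive zero $z(\gamma)$ exists and is simple (Appendix A). Define
$$\Gamma(\gamma)=1+\ln(\gamma z(\gamma)),\qquad\Lambda(B)=\sup_{\gamma>0}\{\Gamma(\gamma)-\gamma B\},$$
$$\psi(y)=F_\gamma\big(z(\gamma)e^{-\gamma y}\big),\qquad\varrho(y)=\psi'(y)/\psi(y).$$

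> **Algorithm 1 (Moving-threshold sampling).** Fix $\gamma>0$. Set $\delta=\Delta^{-1/2}$ and $u_1=0$. In frame $k$:
>
> 1. Put $\rho_k(s)=\varrho\big(\delta+(u_k+1-s)^+\big)$.
> 2. Let $L_k$ be the first $t\ge D_k$ with $|X_{S_k+t}-\hat X_{S_k+t}|\ge v\big(\rho_k(t/\Delta)/\Delta\big)$, and sample at $S_k+L_k$.
> 3. Set $u_{k+1}=(u_k+1-L_k/\Delta)^+$.

The threshold is well defined for large $\Delta$. The algorithm imitates the debt chain with transition density $\psi'(u')/\psi(u+1)$ on $[0,u+1]$. This is a continuous version of Shannon's eigenvector construction of a maximum-entropy constrained source [16].

## IV. Theoretical Analysis

Assumption 1 holds throughout. In limits as $f\to0$, we keep $\theta$, $\sigma$ and $\mathbb P_D$ fixed.

Let $Q$ be a stationary law on $[0,\infty)^{\mathbb N}$ whose coordinates have mean at most one, and let $Q_n$ be its $n$-dimensional marginal. Its differential entropy rate is
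$$h(Q)=\lim_n\frac{h(Q_n)}n=\inf_n\frac{h(Q_n)}n,$$
where $h(Q_n)=-\infty$ if there is no density. We have $h(Q)\le1$, with equality for the intervals of a unit-rate Poisson process. Let $h(\mathcal C)$ be the supremum of $h(Q)$ over such $Q$ in $\mathcal C$, with $\sup\emptyset=-\infty$.

**Theorem 1 (Entropy law).** For every set $\mathcal C$,
$$1-h(\operatorname{cl}\mathcal C)\le\liminf_{f\to0}\frac{\mathrm{mmse}(\mathcal C)-\mathrm{mmse}}\kappa\le\limsup_{f\to0}\frac{\mathrm{mmse}(\mathcal C)-\mathrm{mmse}}\kappa\le1-h(\operatorname{int}\mathcal C).$$
When the upper bound is finite, it is achieved within any $\eta>0$ by policies that do not depend on $\mathbb P_D$.

**Remark 1.** Suppose every interval must lie in $[(1-s)/f,(1+s)/f]$, where $0<s\le1$. The normalized loss is then asymptotically at least $1-\ln2s$. This value is achievable if an arbitrarily small fixed fraction of exceptions is allowed.

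Mean debt is not a continuous function of the timing law, so Problem 2 needs its own argument.

**Theorem 2 (Debt–MSE tradeoff).** For every $B\in(0,\infty)$,
$$\lim_{f\to0}\frac{\mathrm{mmse}_B-\mathrm{mmse}}\kappa=\Lambda(B)\in(0,\infty).$$
The function $\Gamma$ is concave, and $\Gamma'$ takes every value in $(0,\infty)$. As $f\to0$, the mean debt of Algorithm 1 tends to $\Gamma'(\gamma)$ and its normalized excess MSE tends to $\Lambda(\Gamma'(\gamma))$. Moreover,
$$\Lambda(B)=\ln\frac1B+o(1)\quad(B\to0),\qquad\Lambda(B)\sim\frac{2a^3}{27B^2}\quad(B\to\infty),$$
where $-a=-2.338\ldots$ is the first zero of the Airy function.

**Remark 2.** Combined with Lemma 1, this gives, for fixed $B$,
$$\mathrm{mmse}_B=\frac{\sigma^2}{2\theta}-\frac{\sigma^2qf}{2\theta^2}\Big[\ln\frac\theta f+\frac12\ln\ln\frac\theta f+\ln\frac2{\sqrt\pi}-\Lambda(B)+o(1)\Big].$$
The debt constraint therefore removes a fraction of order $1/\ln(\theta/f)$ of the benefit of sampling. To this accuracy, the delay law enters only through $q$.

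The loss is also positive away from the low-rate limit.

**Theorem 3 (Linear regret).** Fix $f$ and $\mathbb P_D$ for which the frequency constraint binds, meaning that the multiplier $\lambda^\star$ of [1, Lemma 4] is positive. For every $B<\infty$ there is $c>0$ such that every policy with $\overline U\le B$ has $\liminf_K\mathcal R_K/K\ge c$.

**Remark 3.** The proof of [1, Theorem 3] obtains feasibility from $\overline U<\infty$. Under a binding constraint, no policy with this property can satisfy the regret bound that [1, Theorem 2] gives for $f=\infty$. The mechanism behind Theorem 3 is that of [7], adapted to arbitrary stopping rules.

The three theorems are proved in Appendices D, E and F.

## V. Conclusion

At low sampling rates, restricting the sampling times of an OU process costs $\sigma^2q/(2\theta^2)$ in MSE for each nat per unit time of lost timing entropy. This gives the limiting debt–MSE curve for the virtual queue of [1], and that curve can be attained without learning the delay law. At a fixed binding frequency we proved that the loss is positive, but did not determine its value.

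## Appendix A: Preliminaries and Notation

**The OU process.** The generator is $\mathcal A=\frac12\partial_x^2-x\partial_x$, so $\mathcal Ax^2=1-2x^2$ and $\mathcal AR=1$. If $\mathbb E\tau<\infty$, Itô's formula and localization give
$$\mathbb E\int_0^\tau O_t^2dt=\tfrac12(\mathbb E\tau-\mathbb EO_\tau^2),\qquad\mathbb ER(O_\tau)\le\mathbb E\tau.\tag{3}$$

Since $G(x)=\int_0^1e^{x^2(1-t^2)}dt$ increases in $|x|$, the function $R$ is convex in $x^2$. Hence
$$w(\beta)=\max_x\{x^2-\beta R(x)\},\qquad w'=-R(v),\qquad\min\{R(x),R(v)\}\le\frac{R(v)}{v^2}x^2.\tag{4}$$
In particular,
$$\mathbb EO_\tau^2\le w(\beta)+\beta\,\mathbb E\tau.\tag{5}$$

We have $G(x)\sim\sqrt\pi e^{x^2}/(2x)$, and l'Hôpital's rule gives $R(x)/G(x)\to1$. Therefore, uniformly as $\beta,\tilde\beta\to0$,
$$\beta R(v(\beta))\to1,\qquad v(\beta)^2=w(\beta)+1+o(1),\qquad w(\beta)-w(\tilde\beta)=(1+o(1))\ln\frac{\tilde\beta}\beta.\tag{6}$$

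For $T_\beta=\inf\{t\ge D:|O_t|\ge v(\beta)\}$, Dynkin's formula gives
$$\mathbb ET_\beta=\mathbb ED+\mathbb E\big(R(v(\beta))-R(O_D)\big)^+.\tag{7}$$

**The queue.** Let $i_k=(\ell_k-1-u_k)^+$ be the idle time. Telescoping yields
$$\langle\ell\rangle=1+\langle i\rangle-\mathbb Eu_{K+1}/K.\tag{8}$$
Also $u_{K+1}\le u_j+K+1-j$ for $j\le K$. Averaging over the last $\lceil\sqrt K\rceil$ indices shows that a stable queue has $\mathbb Eu_{K+1}=\mathcal O(\sqrt K)$.

**The deformed exponential.** Put $r=e^{-\gamma}$, so that $F_\gamma'(x)=-F_\gamma(rx)$. If $F_\gamma>0$ on $[0,x]$, it decreases there, and
$$1-x\le F_\gamma(x)\le F_\gamma(rx)\big(1-(1-r)x\big).$$
Thus the first zero exists and $1\le z\le1/(1-r)$. It is simple because $F_\gamma'(z)=-F_\gamma(rz)<0$. By the implicit function theorem, $\Gamma$ is $C^1$.

The function $\psi$ increases from $0$ to $1$ on $[0,\infty)$, and $\psi'(y)=\gamma ze^{-\gamma y}\psi(y+1)$. Consequently,
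$$-\ln\varrho(y)=1-\Gamma(\gamma)+\gamma y-d(y),\qquad d(y):=\ln\frac{\psi(y+1)}{\psi(y)}\ge0.\tag{9}$$
We have $\varrho(y)\sim1/y$ at zero, $\sup_yy\varrho(y)<\infty$, and
$$(\ln\varrho)'(y)=-\gamma+\varrho(y+1)-\varrho(y).$$
So the functions $\rho_k$ of Algorithm 1 are regular for every $\delta\in[\Delta^{-1/2},1]$, with $M$ depending only on $\gamma$.

## Appendix B: Proof of Lemma 1

Set $Y_0=0$. In frame $k$, the error is $O_t^{(k)}+e^{-t}Y_{k-1}$ for $t<D_k$, and $O_t^{(k)}$ afterwards. The cross term has mean zero. By (3), the expected integrated error in the frame is
$$\tfrac12\mathbb E\big[L_k-Y_k^2+(1-q)Y_{k-1}^2\big].$$
Summing over frames gives
$$\mathrm{mse}_K=\frac12-\frac q{2\Delta}\frac{\langle Y^2\rangle}{\langle\ell\rangle}-\frac{1-q}2\frac{\mathbb EY_K^2}{\mathbb ES_{K+1}}.$$
Feasibility gives $\mathbb ES_{K+1}\to\infty$. The last term therefore vanishes, by (5) with arbitrarily small $\beta$. This proves (2).

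Taking $\beta=1/\Delta$ in (5) gives $\Delta\alpha^\star\le b$. For the other direction, choose $\beta$ with $R(v(\beta))=\Delta$. By (3) and (7),
$$\Delta\le\mathbb ET_\beta\le\Delta+\mathbb ED.$$
By (6), $O_{T_\beta}^2\ge v(\beta)^2=b+o(1)$. The expansion of $b$ follows from (6) and the asymptotics of $G$. In particular $b/\Delta\to0$, so $\Delta\alpha^\star\ge b-o(1)$. ∎

## Appendix C: Proof of Lemma 2

Put $\beta_t=\rho(t/\Delta)/\Delta$ and $v_t=v(\beta_t)$. Then
$$J=\int_0^\tau\beta_tdt,\qquad\beta_t\le\frac M{\sqrt\Delta},\qquad\frac{|\beta_t'|}{\beta_t}\le\frac M\Delta+\beta_t.$$
Below, $\varepsilon$ denotes a quantity that tends to zero uniformly in $\rho$ and $\tau$. It may change between lines.

Define $N_t=\beta_t\min\{R(O_t),R(v_t)\}$. By (4) and (6), $N_t\le\varepsilon O_t^2$. For large $\Delta$ we have $|\beta_t'|\le\beta_t$, so Itô's formula gives
$$0\le\mathbb E[\beta_\tau O_\tau^2]\le\mathbb E\int_0^\tau\beta_t(1-O_t^2)\,dt.$$
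Thus $\mathbb E\int_0^\tau\beta_tO_t^2dt\le\mathbb EJ$. Together with (3), this yields
$$\mathbb E\int_0^\tau\frac{|\beta_t'|}{\beta_t}N_t\,dt\le\varepsilon\,\mathbb E[\ell+J].\tag{10}$$

**(a)** Define
$$H(\beta,x)=\begin{cases}w(\beta)+\beta R(x),&|x|\le v(\beta),\\x^2,&|x|>v(\beta).\end{cases}$$
By (4), $H\ge x^2$. The $x$-derivatives of the two pieces agree at $\pm v$, and $|\partial_xH|\le2|x|$. Also
$$\partial_\beta H=w'(\beta)+\min\{R(x),R(v)\}.$$
Since $v_t\ge1$ for large $\Delta$, we have $\mathcal AH\le\beta$ away from $\pm v$.

The function $H(\beta_t,x)$ is Lipschitz in $t$ and has a Lipschitz $x$-derivative, so Itô's formula with generalized derivatives applies [18, Sec. 2.10]. The stochastic integral has mean zero by (3). Hence
$$\mathbb EO_\tau^2\le\mathbb EH(\beta_\tau,O_\tau)\le\mathbb Ew(\beta_\tau)+\mathbb EJ+\mathbb E\int_0^\tau\frac{\beta_t'}{\beta_t}N_t\,dt.$$
By (6), $|w(\beta_\tau)-(b-1)+\ln\rho(\ell)|\le\varepsilon|\ln\rho(\ell)|$. Applying (10) proves (a).

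**(b)** The threshold is bounded, so $\mathbb E\tau<\infty$ by (7). The first inequality follows from $O_\tau^2\ge v_\tau^2$ and (6).

For $x\ge0$, define $t_x$ by $\int_0^{t_x}\beta_tdt=x$, and put $\zeta=\tau\wedge t_x$. If $\zeta>D$, then $|O_t|\le v_t$ on $[D,\zeta]$, so $N_t=\beta_tR(O_t)$ there. Itô's formula gives
$$\mathbb E[N_\zeta-N_{\zeta\wedge D}]=\mathbb E\int_{\zeta\wedge D}^\zeta\Big(\beta_t+\frac{\beta_t'}{\beta_t}N_t\Big)dt.$$
We estimate the terms as follows.

- On $\{J\le x\}$, we have $\zeta=\tau$ and $|N_\zeta-1|\le\varepsilon$.
- On $\{J>x\}$, we have $N_\zeta\le\varepsilon O_{t_x}^2$, and $\mathbb EO_{t_x}^2\le\frac12$.
- Both $\mathbb EN_{\zeta\wedge D}$ and $\mathbb E\int_0^D\beta_tdt$ are at most $\varepsilon\,\mathbb ED$.

With (10), these give, uniformly in $x$,
$$|\Pr(J\le x)-\mathbb E\min(J,x)|\le e_0:=\varepsilon\,\mathbb E[1+\ell+J].$$
Letting $x\to\infty$ shows $|\mathbb EJ-1|\le e_0$.

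The function $y(x)=\mathbb E\min(J,x)$ satisfies $y(0)=0$ and $|y'+y-1|\le e_0$ a.e. Hence $|y(x)-1+e^{-x}|\le e_0$, and so $|\Pr(J>x)-e^{-x}|\le2e_0$. ∎

## Appendix D: Proof of Theorem 1

Call a density on $[0,\infty)^n$ *smooth* if it has the form
$$p(x)=\exp\Big(g(x)-\lambda\sum_jx_j\Big),$$
where $\lambda>0$ and $g$ is $C^\infty$ and constant outside a compact set.

Its first $j$ coordinates have density $\exp(g_j-\lambda\sum_{i\le j}x_i)$, with $g_j$ and $\nabla g_j$ bounded. The conditional hazard rates $\rho_j(s\mid x_1,\dots,x_{j-1})$ are therefore continuous, bounded, and bounded away from zero. They satisfy $(\ln\rho_j)'=\partial_sg_j-\lambda+\rho_j$, so they are regular with a common $M$. With $J_j=\int_0^{x_j}\rho_j$,
$$\sum_{j=1}^n\big(J_j-\ln\rho_j(x_j)\big)=-\ln p(x).\tag{11}$$
We apply Lemma 2 to these hazard rates conditionally on the history at the start of each frame.

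### A. Lower Bound

Suppose the lower limit in the theorem is less than some $c<\infty$. By Lemma 1, along a sequence $\Delta\to\infty$ we can choose policies and horizons $K\ge\Delta$ such that
$$\nu_K\in\mathcal C,\qquad\langle\ell\rangle\ge1-\frac1\Delta,\qquad b-\frac{\langle Y^2\rangle}{\langle\ell\rangle}\le c.\tag{12}$$
By (5), $\langle Y^2\rangle\le b-1+\langle\ell\rangle$. Thus $(b-1)(1-1/\langle\ell\rangle)\le c$, which forces $\langle\ell\rangle\to1$.

The law $\nu_K$ differs from its shift by at most $1/K$ in total variation. The chosen laws are therefore tight. A subsequence converges to a stationary $Q\in\operatorname{cl}\mathcal C$ with mean at most one.

Fix a smooth density $p$. Apply Lemma 2(a) to frames $k,\dots,k+n-1$ and use (11). For some $\varepsilon\to0$, uniformly in $k$,
$$\sum_{j=0}^{n-1}\mathbb E\big[Y_{k+j}^2-(\lambda+\varepsilon)\ell_{k+j}\big]\le n(b-1+\varepsilon)-\mathbb Eg(\ell_k,\dots,\ell_{k+n-1}).$$
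Sum over $k\le K-n+1$. Every frame is counted $n$ times, apart from $n(n-1)$ missing terms. By (5), each missing term is at most $w(\lambda/\Delta)=\mathcal O(b)$. Since $b/K\to0$,
$$\langle Y^2\rangle\le b-1+\lambda-\frac1n\int g\,dQ_n+o(1).$$
With (12), this gives $c\ge1-\lambda+\frac1n\int g\,dQ_n$.

The Donsker–Varadhan formula states that
$$\mathrm{KL}(Q_n\|P)=\sup_\phi\Big\{\int\phi\,dQ_n-\ln\int e^\phi dP\Big\},$$
where the supremum is over bounded continuous $\phi$. By bounded approximation, compactly supported $C^\infty$ functions suffice.

Let $P$ be the product of exponential laws with rate $\lambda$. Each such $\phi$ gives a smooth density with $g=\phi-\ln\int e^\phi dP+n\ln\lambda$. Therefore
$$\sup_g\int g\,dQ_n=-h(Q_n)+\lambda\int\sum_jx_j\,dQ_n\ge-h(Q_n).$$
Letting $\lambda\to0$ and $n\to\infty$ yields $c\ge1-h(Q)\ge1-h(\operatorname{cl}\mathcal C)$.

### B. Upper Bound

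Take a stationary $Q\in\operatorname{int}\mathcal C$ with mean $m\le1$ and $h(Q)>-\infty$. Fix $\eta>0$.

*Step 1: two block laws.* Put $N=n+1$. Let $\tilde Q$ be the product of $Q_n$ and an exponential law with mean $1+n(1-m)$. Its coordinates have total mean $N$, and
$$h(\tilde Q)\ge nh(Q)+1\ge Nh(Q).$$

We approximate $\tilde Q$ by three operations.

1. Condition on a large cube. The mean and entropy change arbitrarily little, by dominated convergence.
2. Convolve with a $C^\infty$ density supported in a small cube in the positive orthant. This does not decrease entropy.
3. Mix in a small weight of the density $e^{-\sum x_j}$. By concavity, the entropy loss is arbitrarily small.

Finally, rescale by factors close to one. This gives smooth densities $p^+$ and $p^-$, as weakly close to $\tilde Q$ as desired. Their total means are respectively above and below $N$, and $h(p^\pm)\ge N(h(Q)-\eta)$.

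*Step 2: realizing a block.* For $p=p^\pm$, run $N$ frames with the rules $\tau_{\rho_j}$. Since $\ell_j\le CJ_j$, Lemma 2(b) shows that the conditional law of $J_j$ tends to the unit exponential law and its conditional mean tends to one. Both limits are uniform in the past.

Thus $(J_1,\dots,J_N)$ converges to independent unit exponentials. The interval vector is a continuous function of this vector, so its law converges to $p$. Convergence of $\mathbb EJ_j$ gives uniform integrability, so its mean converges too.

The functions $\ln\rho_j$ are bounded and continuous. By Lemma 2(b) and (11),
$$\mathbb E\sum_{j=1}^NY_j^2\ge N(b-1)+h(p)-o(1).\tag{13}$$

*Step 3: matching the frequency.* Let $A_j=\sum_{k\le jN}(\ell_k-1)$. Use $p^+$ in the next block if $A_j\le0$, and $p^-$ otherwise. This policy does not depend on $\mathbb P_D$.

For large fixed $\Delta$, the increments of each type form an integrable i.i.d. sequence, whose mean pushes $A_j$ toward zero. Let $M_j^\pm$ be the largest absolute centered partial sum among the first $j$ increments of each type. Decomposing at the last sign change gives
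$$|A_j|\le C+2M_j^++2M_j^-.$$
Truncation and Doob's inequality give $\mathbb EM_j^\pm=o(j)$. Hence $\langle\ell\rangle\to1$, and the policy is feasible. By (13) and Lemma 1, its normalized excess MSE is at most $1-h(Q)+\eta+o(1)$.

*Step 4: the timing constraint.* The set $\mathcal C$ contains a neighborhood of $Q$ specified by finitely many bounded continuous functions of the first $r$ coordinates. All but a fraction $r/N$ of the windows of length $r$ lie within the first $n$ frames of a block. Under $\tilde Q$, each such window has law $Q_r$.

Choose $n$ large, then $p^\pm$ close to $\tilde Q$, and finally $\Delta$ large. Then $\nu_K\in\mathcal C$ for all large $K$. Optimizing over $Q$ and letting $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

Write $\bar u=K^{-1}\sum_{k\le K}\mathbb Eu_{k+1}$, so that $\limsup_K\bar u=\overline U$. We take $K\ge\Delta$. In Parts A and B, $o(1)$ refers to $\Delta\to\infty$ and is uniform in such $K$ and in the policy.

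For an arbitrary policy and $\delta\in[\Delta^{-1/2},1]$, define $\rho_k$ as in Algorithm 1. Put $y_k=u_k+\delta$ and $d_k=d(y_{k+1})$. Then $\rho_k(\ell_k)=\varrho(y_{k+1})$, and
$$J_k=\int_0^{\ell_k}\rho_k=\ln\psi(y_k+1)-\ln\psi(y_{k+1})+\varrho(\delta)i_k.$$
Since $\ln\psi$ is bounded on $[1,\infty)$, telescoping gives
$$\langle J\rangle=\langle d\rangle+\varrho(\delta)\langle i\rangle+o(1).\tag{14}$$

### A. Lower Bound

Fix $\gamma$ and $\delta$. Then $d_k$ is bounded. Average Lemma 2(a) and use (8), (9) and (14). The terms $\langle d\rangle$ cancel, leaving
$$\langle Y^2\rangle\le b-\Gamma(\gamma)+\gamma(\bar u+\delta)+C_{\gamma,\delta}\langle i\rangle+o(1)(1+\bar u).\tag{15}$$
This holds for every policy.

If $\overline U\le B$, then $\langle\ell\rangle/(1+\langle i\rangle)\to1$ as $K\to\infty$, by (8). Since $b\to\infty$ while $C_{\gamma,\delta}$ is fixed, (15) gives
$$\limsup_K\frac{\langle Y^2\rangle}{\langle\ell\rangle}\le b-\Gamma(\gamma)+\gamma(B+\delta)+o(1).$$
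Apply Lemma 1, let $\Delta\to\infty$ and then $\delta\to0$, and optimize over $\gamma$. The normalized excess MSE is asymptotically at least $\Lambda(B)$.

### B. Performance of Algorithm 1

Now run the algorithm, so that $\delta=\Delta^{-1/2}$. Lemma 2(b) and (8) give
$$\langle J\rangle\le1+o(1)\big(2+\langle i\rangle+\langle J\rangle\big).$$
Combine this with (14), $d\ge0$ and $\varrho(\delta)\sim\sqrt\Delta$. We obtain
$$\langle d\rangle\le1+o(1),\qquad\langle i\rangle=\mathcal O(\Delta^{-1/2}).$$
The first inequality of Lemma 2(b), together with (9), now yields
$$\langle Y^2\rangle\ge b-\Gamma(\gamma)+\gamma\bar u-o(1)(1+\bar u).\tag{16}$$

The same policy satisfies (15) for any fixed parameters $\tilde\gamma,\tilde\delta$. Subtracting,
$$\Gamma(\tilde\gamma)\le\Gamma(\gamma)+(\tilde\gamma-\gamma)\bar u+\tilde\gamma\tilde\delta+o(1)(1+\bar u).$$
The choice $\tilde\gamma=\gamma/2$ shows that $\bar u$ is bounded for large $\Delta$. Every limit point $B'$ of $\bar u$, as $\Delta\to\infty$ with $K\ge\Delta$, then satisfies
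$$\Gamma(\tilde\gamma)\le\Gamma(\gamma)+(\tilde\gamma-\gamma)B'\qquad\text{for all }\tilde\gamma>0.$$
So $\Gamma$ has a supporting line from above at every point, and is concave. Since it is differentiable, $B'=\Gamma'(\gamma)$. Therefore $\overline U\to\Gamma'(\gamma)$.

Finally, $\langle\ell\rangle\le1+\mathcal O(\Delta^{-1/2})$ and $b\Delta^{-1/2}\to0$. By (16) and Lemma 1, the normalized excess MSE is at most
$$\Gamma(\gamma)-\gamma\Gamma'(\gamma)+o(1)=\Lambda(\Gamma'(\gamma))+o(1).$$

### C. Range of the Curve

The bounds $1\le z\le1/(1-e^{-\gamma})$ give $\Gamma(\gamma)=1+\ln\gamma+o(1)$ as $\gamma\to\infty$.

For the other end, we use [17, Sec. 4.3]. As $t\downarrow0$, the first zero of $\sum_n(1+t)^{-n(n-1)/2}(-x)^n/n!$ is
$$\frac1{et}\Big(1+2^{-1/3}at^{2/3}+\mathcal O(t)\Big).$$
With $1+t=e^\gamma$, this gives $\Gamma(\gamma)\sim2^{-1/3}a\gamma^{2/3}$ as $\gamma\to0$.

By concavity and continuity, $\Gamma'$ takes every positive value. The function $\Lambda$ is positive, finite and convex, hence continuous. Maximizing $\Gamma(\gamma)-\gamma B$ at the two ends gives its stated asymptotics.

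Given $B$, run Algorithm 1 with $\Gamma'(\gamma)=B'<B$. It satisfies the debt constraint for small $f$. Letting $B'\uparrow B$ matches the lower bound. That lower bound and the continuity of $\Lambda$ also show that the algorithm's normalized excess MSE converges to $\Lambda(\Gamma'(\gamma))$. ∎

## Appendix F: Proof of Theorem 3

Let $\Phi(\beta)=\sup_\tau\mathbb E[O_\tau^2-\beta\tau]$ over admissible $\tau$. We use the following facts from [1, Lemmas 3 and 4] and [2]. The supremum is attained by $T_\beta$. Under a binding constraint, $\beta^\star=\alpha^\star-\lambda^\star\in(0,1)$ and $T=T_{\beta^\star}$ satisfy
$$\mathbb ET=\Delta,\qquad\Phi(\beta^\star)=\lambda^\star\Delta.$$

We first show that a nearly optimal stopping time is close to $T$. Define
$$r(\tau)=\Phi(\beta^\star)-\mathbb E[O_\tau^2-\beta^\star\tau]\ge0,\qquad j(p)=\Phi(\beta^\star+p)-\Phi(\beta^\star)+p\Delta.$$
Then $0\le j(p)\le p(\Delta-\mathbb ET_{\beta^\star+p})=o(|p|)$, by (7). The definition of $\Phi(\beta^\star+p)$ also gives
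$$r(\tau)\ge p(\Delta-\mathbb E\tau)-j(p).$$
Apply this to $\tau\wedge T$ with $p>0$, and to $\tau\vee T$ with $-p$. Since $r(\tau\wedge T)+r(\tau\vee T)=r(\tau)$, we get
$$\mathbb E|\tau-T|\le\frac{r(\tau)+j(p)+j(-p)}p.\tag{17}$$

Next, let $\phi(x)=e^{-x}$ for $x\ge0$ and $\phi(x)=1-x$ for $x<0$. This function is convex and 1-Lipschitz, and
$$\phi(u_k+1-\ell_k)=\phi(u_{k+1})+i_k.$$
The variable $\xi=1-T/\Delta$ has mean zero. It is not constant, because $T$ is unbounded. Hence
$$\chi(u)=\mathbb E\phi(u+\xi)-\phi(u)$$
is continuous and strictly positive on $[0,\infty)$.

Let $r_k$ be the value of $r(L_k)$ conditional on the history at $S_k$. Apply (17) in each frame and telescope to obtain
$$\langle\chi(u)\rangle\le\langle i\rangle+\frac{\langle r\rangle+j(p)+j(-p)}{p\Delta}+\frac1K.$$
If $\overline U\le B$, Markov's inequality shows that the left side is at least $\frac12\min_{[0,2B+1]}\chi>0$ for large $K$. Taking $p$ small, we find $c_0>0$, independent of the policy, such that
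$$c_K:=\langle r\rangle+\lambda^\star\Delta\langle i\rangle\ge c_0\qquad\text{for all large }K.$$

By (8), as $K\to\infty$,
$$\Delta\alpha^\star\langle\ell\rangle-\langle Y^2\rangle=\langle r\rangle+\lambda^\star\Delta(\langle\ell\rangle-1)=c_K-o(1),$$
and $\langle\ell\rangle\le1+c_K/(\lambda^\star\Delta)$. Thus (2) gives
$$\liminf_K\,(\mathrm{mse}_K-\mathrm{mmse})\ge\frac{\kappa c_0}{1+c_0/(\lambda^\star\Delta)}>0.$$
Multiplying by $\mathbb ES_{K+1}\ge(1-o(1))K\Delta$ proves the theorem. ∎
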